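# The Price of Agreement at Every Iteration in Accelerated Optimization over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of Nesterov's acceleration survives when the $n$ nodes of a network must agree at every iteration. To isolate the cost of agreement, we give all nodes the same smooth, strongly convex cost, with condition number $\kappa$. Gradients carry a small adversarial error common to all nodes, plus a much smaller private error of size $\delta$. The points at which the nodes evaluate gradients must stay within $\eta$ of one another. Without this requirement, $O(\sqrt\kappa)$ steps and no communication suffice. Our lower bounds concern deterministic protocols, sufficiently high dimension, and horizons $T\ge\sqrt\kappa$. Let $b=\ln(\eta/\delta)$, with $\eta$ between $\delta$ and $\sqrt\delta$ and separated from both by an explicit polynomial factor. On every strongly connected digraph, with one round of unrestricted messages per gradient step, the optimal horizon is

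$$\sqrt\kappa+\min\{\sqrt{\kappa H/b},\ \kappa/b\}$$

up to a factor $O(\sqrt{\log\log n})$. Here $H$ is the number of rounds after which any two nodes have heard from a common node. On undirected graphs and directed rings, $H$ is of the order of the diameter and the bound is tight up to constants. If the nodes instead communicate through $R$ global consensus calls, the threshold is $T(R+1)\,b=\Theta(\kappa)$. Thus, when all parameters are polynomial in $\kappa$, full acceleration requires $\Omega(\sqrt\kappa/\log\kappa)$ calls.

## I. Introduction

In many networked systems, the iterate of an optimization algorithm is also a decision that is applied, such as a set point or a deployed estimate. The nodes must then hold nearly the same iterate throughout the run. Agreement in the limit is not enough.

Wu, Du, Doostmohammadian, Johansson and Rikos [1] showed that this requirement is compatible with acceleration over quantized directed networks. Their algorithm, QANM, follows each Nesterov step [2] with a finite-time quantized consensus call. It reduces the error by a constant factor in $O(\sqrt\kappa)$ gradient steps. Each call lasts at least $D$ rounds, where $D$ is the diameter. They leave open the trade-off between iteration count and communication.

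The consensus call serves two purposes: it combines different local costs, and it keeps the nodes in agreement. The first purpose has been studied extensively. Lower bounds such as those of [3], [4] place complementary parts of the cost at distant nodes. For identical costs, the bound of [5] measures how much communication is needed to average independent noise. These arguments do not force any communication when each node could solve the problem alone.

Much less is known about the second purpose. Yuan and Ma [6] and Attia and Koren [7] showed that two nearby runs of Nesterov's method can separate exponentially fast. The FedAc method of [6] damps the momentum to prevent this. With $T$ steps and $R$ synchronizations, its transient term contracts once $TR$ is of order $\kappa$. These results concern particular recursions. Work on reproducibility [8], [9] compares only the final outputs of runs that do not communicate. The error accumulation results of [10] concern accuracy rather than agreement.

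This leaves a basic question. Can some other protocol keep the nodes together at the accelerated rate, perhaps by rounding, probing, or exchanging messages with neighbors at every step? If not, how does the best rate depend on the network?

**Main Contributions.** We answer this question in the model of Section III, which has a shared cost and both common and private gradient errors. The lower bounds hold for deterministic protocols in high dimension, in the tolerance ranges stated in the theorems.

- We prove one inequality for arbitrary communication schedules. Suppose that the run can be cut into $W$ windows, in each of which some two nodes hear from no common node. Then $TWb=\Omega(\kappa)$ (Theorem 2). Local computation and message length are unrestricted, and no linear-span assumption is made.
- We determine the optimal horizon on every strongly connected digraph up to a factor $O(\sqrt{\log\log n})$, and on every connected undirected graph up to a constant (Theorem 3). The network enters through the square root of a distance.
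- We determine the optimal number of consensus calls (Theorem 4). When all parameters are polynomial in $\kappa$, QANM's schedule of one call per step is within a factor $O(\log\kappa)$ of optimal among fully accelerated protocols, even though the costs are identical.

The upper bounds use the recursion of FedAc [6], retuned and combined with a quantized broadcast. The main work is the lower bound. It uses random embeddings as in [11], convex interpolation [12], [13], and the nonsplit property from approximate consensus [14]. Its polynomial estimate is close in spirit to the Markov-type inequalities of [15].

## II. Notation and Background

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The decision variable has dimension $p$, and $x_i^{[k]}$ is the point used by node $i$ at step $k$. For $c\in\mathbb R^T$, we write $c(l)$ for its $l$-th entry. The vectors $c_{<k}$ and $c_I$ keep the entries with $l<k$ and $l\in I$, respectively, and are zero elsewhere. Constants hidden by $O,\Omega,\Theta$ are absolute unless stated otherwise.

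### A. Graph-Theoretic Notions

Let $\mathcal G$ be a strongly connected digraph on $\{1,\dots,n\}$, with $n\ge2$. Let $d(j,i)$ be the length of a shortest directed path from $j$ to $i$. The *meeting distance*, radius and diameter are

$$H=\max_{i,i'}\min_j\max\{d(j,i),d(j,i')\},\qquad \bar H=\min_j\max_i d(j,i),\qquad D=\max_{i,j}d(j,i).$$

Clearly $1\le H\le\bar H\le D$. Undirected graphs have $H=\lceil D/2\rceil$. The directed ring has $H=\lfloor n/2\rfloor$ and $D=n-1$.

A digraph with self-loops is *nonsplit* if every two nodes have a common in-neighbor. Függer, Nowak and Winkler [16] proved that every nonsplit digraph on $n$ nodes has radius $O(\log\log n)$. Applying this to the graph of paths of length at most $H$ gives

$$\bar H=O(H\log\log n).\tag{1}$$

For small $n$, the factor $\log\log n$ is read as a constant.

### B. Quantizers

Our algorithm uses the componentwise floor quantizer $q_\Delta(x)=\Delta\lfloor x/\Delta\rfloor$, for which $\|x-q_\Delta(x)\|\le\sqrt p\,\Delta$. The lower bounds allow real-valued messages, so they cover every deterministic quantizer.

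## III. Problem Formulation

The nodes perform $T$ steps. At step $k$, node $i$ chooses $x_i^{[k]}\in\mathbb R^p$ and receives the reply

$$g_i^{[k]}=\nabla f(x_i^{[k]})+e^{[k]}+e_i^{[k]},\qquad \|e^{[k]}\|\le\sigma,\quad\|e_i^{[k]}\|\le\delta.\tag{2}$$

It then sends messages to its out-neighbors in a digraph $\mathcal G_k$. The schedule $(\mathcal G_k)$ is given in advance. Two cases are of particular interest.

- *Fixed network:* $\mathcal G_k=\mathcal G$ for all $k$.
- *$R$ consensus calls:* $\mathcal G_k$ is complete for at most $R$ values of $k$, and has no edges otherwise.

The goal is

$$\|x_i^{[k]}-x_j^{[k]}\|\le\eta\quad\text{for all }i,j\text{ and all }k\le T,\tag{3a}$$

$$\|x_i^{[T]}-x^*\|\le 1/10\quad\text{for all }i,\tag{3b}$$

where $x^*$ minimizes $f$.

### Operational Assumptions

**Assumption 1.** *The cost $f$ is $1$-smooth and $\mu$-strongly convex, with $\mu=1/\kappa$, and $f(0)-f(x^*)\le\mu$. The errors in (2) are arbitrary subject to their bounds, and $0<\delta\le\sigma\le\kappa^{-3/2}/200$.*

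**Assumption 2.** *The protocol is deterministic. Each $x_i^{[k]}$ is a Borel function of the replies that can have reached node $i$ through the schedule before step $k$. This function takes values in the ball $\|x\|\le B$, where $B\ge5$.*

A run is *admissible* if its replies satisfy (2) for a cost as in Assumption 1. A protocol *solves* (3) if (3) holds on every admissible run.

The normalization gives $\|x^*\|\le\sqrt2$, so (3b) asks for a constant-factor improvement. The bound on $\sigma$ lets a single node achieve (3b) in $O(\sqrt\kappa)$ steps. The common error models, for instance, a shared noisy measurement or a shared data batch. The private error models round-off or slight differences between local costs. Nodes may know the schedule, their identities and all parameters.

Throughout, with $C_0$ a sufficiently large absolute constant,

$$b=\ln\frac\eta\delta,\qquad \Lambda=\frac{10^4\,n\,\kappa^5B^2}{\sigma^2},\qquad p_0=\frac{C_0\,n\,\kappa^3B^2}{\delta^2}\ln\frac{\kappa B}\delta .$$

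The quantity $b$ measures the spare precision available for absorbing disagreement. We have not optimized $\Lambda$ or $p_0$.

## IV. Acceleration under an Agreement Constraint

### A. Damped Momentum with Quantized Synchronization

---

**Algorithm 1: Leader-Synchronized Damped Momentum**

**Input.** A block length $h\ge1$, a leader, and a rational quantization level $\Delta\le\delta/\sqrt p$.

**Initialization.** Each node sets $y_i=z_i=0$ and

$$\tau=\min\Big\{\sqrt\mu,\ \max\Big\{\sqrt{\tfrac{b}{16\kappa h}},\ \tfrac b{144\kappa}\Big\}\Big\},\qquad K=\lceil8/\tau\rceil .$$

If $\tau<\mu$, the nodes instead run $K=\lceil4\kappa\rceil$ gradient steps of size $1$ from the origin, without communicating.

**Iteration.** Repeat $K$ times:

1. Node $i$ queries $x_i=(y_i+\tau z_i)/(1+\tau)$ and receives $g_i$.
2. It sets $y_i\leftarrow x_i-g_i$ and $z_i\leftarrow(1-\tau)z_i+\tau x_i-\tau\kappa g_i$.
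3. After every $h$-th update, the leader broadcasts $q_\Delta$ of its two state vectors. Until this message has reached everyone, all nodes repeat their last query and discard the replies. The other nodes then replace their states by the received ones.

**Output.** The final query $(y_i+\tau z_i)/(1+\tau)$.

---

Steps 1 and 2 are the FedAc-I recursion [6]. For $\tau=\sqrt\mu$ they are Nesterov's method.

**Theorem 1.** *Let Assumption 1 hold and let $\Lambda\delta\le\eta\le1/\Lambda$. In every dimension, Algorithm 1 solves (3) using*

$$K=O\big(\sqrt\kappa+\min\{\sqrt{\kappa h/b},\ \kappa/b\}\big)$$

*updates and at most $K/h$ broadcasts.*

**Proof.** See Appendix A. ∎

### B. A Lower Bound for Every Communication Schedule

An interval $I=\{k_0,\dots,k_1\}$ is a *split window* if there are nonempty disjoint node sets $S_k,S_k'$, for $k\in I$, with the following property. For $k_0\le k<k_1$, the set $S_k$ contains $S_{k+1}$ and all its in-neighbors in $\mathcal G_k$, and likewise for $S_k'$. We fix a *reference node* in $S_{k_1}$. It belongs to every $S_k$.

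The window is *silent* if $\mathcal G_k$ has no edges for $k_0\le k<k_1$. In that case we take $S_k=\{1\}$ and $S'_k=\{2\}$.

The idea of the lower bound is as follows. Useful gradient information always arrives together with a fresh noise direction. Nodes in $S_k$ see this direction slightly tilted, and nodes in $S'_k$ see it untilted. Convexity permits a tilt proportional to the current disagreement, so relying heavily on recent gradients compounds the disagreement. Agreement therefore bounds the protocol's residual polynomial on a complex circle. Accuracy forces the same polynomial to be large there.

Fix a partition of $\{1,\dots,T\}$ into $W$ split windows. In this subsection, $T\le\kappa$ and $\lambda$ is a parameter with $2\mu<\lambda\le1/8$.

**Lemma 1.** *There are $A_Y=\operatorname{diag}(a_1,\dots,a_T)$ with $a_l\in[0,\lambda]$, and $y^*\in\mathbb R^T$ with $\|y^*\|\le1/2$, that have the following properties. The vector $\beta=(A_Y+2\mu\mathbb I)y^*$ satisfies $\langle\beta,y^*\rangle=\mu/2$. Every real polynomial $\mathcal R$ of degree less than $T$ with $\mathcal R(-2\mu)=1$ and $\|\mathcal R(A_Y)y^*\|\le1/9$ satisfies*

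$$\ln\max_{|\zeta|=\lambda}|\mathcal R(\zeta)|\ge0.4\sqrt{\lambda\kappa}-2.$$

**Proof.** See Appendix B. ∎

The next lemma lets us assemble one convex function from slowly varying local models.

**Lemma 2.** *Let $\mu\le1/8$. Let $\xi_1,\dots,\xi_N$ be points of a Euclidean space, and let $\Phi_1,\dots,\Phi_N$ be convex and $\frac14$-smooth. Suppose that $\alpha\le\mu/(12N)$ and*

$$\|\nabla\Phi_j(\xi_l)-\nabla\Phi_l(\xi_l)\|\le\alpha\|\xi_j-\xi_l\|\quad\text{for all }j,l.$$

*Then some convex $\frac34$-smooth function $\Psi$ satisfies $\nabla\Psi(\xi_l)=\nabla\Phi_l(\xi_l)+\mu\xi_l$ for all $l$.*

**Proof.** See Appendix C. ∎

**The adversary.** Set

$$r=\sigma/3,\qquad \rho=r^2/(8TB),\qquad \varepsilon=\delta/100.$$

Let $Y,C,Z$ be copies of $\mathbb R^T$, and write points of $\mathcal X=Y\oplus C\oplus Z$ as $(y,c,z)$. Let $\mathbf c_l$ and $\mathbf z_l$ be the standard basis vectors of $C$ and $Z$. The block $Y$ carries the problem of Lemma 1, $C$ carries the fresh noise directions, and $Z$ carries the tilts. On $Y\oplus C$, let $A=A_Y\oplus\lambda\mathbb I$, and regard $\beta$ and $y^*$ as elements of $Y$.

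A *history* is a family of points $\xi_i^{[k]}\in\mathcal X$, for $i\le n$ and $k\le T$, that have norm at most $B$ and lie on the grid of mesh $\varepsilon/\sqrt{3T}$. Given a history, we recursively define vectors $w_k\in Y\oplus C$ and numbers $\theta_k>0$. They determine the linear maps

$$Jc=\sum_l c(l)\,w_l,\qquad \Theta_Ic=\sum_{l\in I}\theta_l\,c(l)\,\mathbf z_l ,$$

which we apply only to vectors supported on indices already treated.

Let step $k$ lie in the window $I$ that starts at $k_0$. If $(y,c,z)$ is the point of the reference node at step $k$, put $\hat c_k=c_{<k}$. Shrink its entries toward zero by setting

$$\tilde c_k(l)=\operatorname{sign}(\hat c_k(l))\max\{|\hat c_k(l)|-2\rho,\,0\}.$$

Then define

$$E_k=\|\Theta_I\tilde c_k\|,\qquad r\theta_k=\max\{\delta/10,\ \sqrt\lambda E_k/4\},\qquad u_k=\Theta_I(\lambda\tilde c_k+r\mathbf c_k),\tag{4}$$

$$v_k=AJ\tilde c_k-\beta+r\mathbf c_k,\qquad w_k=(v_k-\lambda J\tilde c_k)/r.\tag{5}$$

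The $C$-component of $w_k$ is $\mathbf c_k$, and $v_k=J(\lambda\tilde c_k+r\mathbf c_k)$.

Next, define weights on $C$ by

$$\varphi_k(c)=\min\{1,\max\{0,\,2-\|c-\hat c_k\|_\infty/\rho\}\},\qquad \chi_k=\varphi_k\prod_{l=k_0}^{k-1}(1-\varphi_l).$$

The weights $\chi_s$ of one window sum to at most $1$. Wherever $\varphi_k=1$, those with $s\le k$ sum to $1$ and the remaining ones vanish.

Let $\Pi_k(z)$ be the projection of $z/4$ onto the segment $[0,u_k]$. This map is the gradient of a convex $\frac14$-smooth function. It depends only on $z_I$, vanishes at $0$, and equals $u_k$ whenever $\langle u_k,z\rangle\ge4\|u_k\|^2$.

Finally, for a node $i$ with $\xi_i^{[k]}=(y,c,z)$, put

$$\gamma_i^{[k]}=\sum_{s=k_0}^k\chi_s(\hat c_k)v_s+\sum_{s<k_0}\chi_s(c)\Pi_s(z)+
\begin{cases}\sum_{s=k_0}^k\chi_s(\hat c_k)u_s,&i\in S_k,\\ 0,&i\in S'_k,\\ \sum_{s=k_0}^k\chi_s(c)\Pi_s(z),&\text{otherwise.}\end{cases}\tag{6}$$

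This vector depends only on the history up to step $k$.

The adversary fixes a linear isometry $U:\mathcal X\to\mathbb R^p$. During the run, it obtains $\xi_i^{[k]}$ by rounding the entries of $U^\top x_i^{[k]}$ toward zero to the grid. Thus $\|\xi_i^{[k]}-U^\top x_i^{[k]}\|\le\varepsilon$. It replies with

$$g_i^{[k]}=2\mu x_i^{[k]}+U\gamma_i^{[k]}.\tag{7}$$

The information available before step $k$ is described by the subspaces

$$\mathcal K_k=\operatorname{span}\{w_l,\mathbf z_l:l<k\},$$

$$\mathcal K_k^S=\mathcal K_{k_0}+\operatorname{span}\{w_l+\theta_l\mathbf z_l:k_0\le l<k\},$$

$$\mathcal K_k^{S'}=\mathcal K_{k_0}+\operatorname{span}\{w_l:k_0\le l<k\}.$$

**Lemma 3.** *Let Assumption 2 hold and let $p\ge p_0$. Then $U$ can be chosen so that, in the resulting run, every $\xi_i^{[k]}$ is within $2\varepsilon$ of $\mathcal K_k$. Moreover, it is within $2\varepsilon$ of $\mathcal K_k^S$ if $i\in S_k$, and within $2\varepsilon$ of $\mathcal K^{S'}_k$ if $i\in S'_k$.*

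**Proof.** See Appendix D. ∎

Fix such a $U$. In the next two lemmas we assume that the protocol solves (3) and that

$$\delta\le\eta\le\sqrt{\delta/\Lambda},\qquad\text{or that all windows are silent and }\ \delta\le\eta\le1/\Lambda.\tag{8}$$

Both cases imply $\eta\le1/\Lambda$.

**Lemma 4.** *The run (7) is admissible. Moreover, $\theta_k\le\eta/r$ for all $k$, and the $Y$-component of $J\hat c_T$ is within $1/9$ of $y^*$.*

**Proof.** See Appendix E. ∎

By (5), the $Y$-component of $w_k$ is $P_k(A_Y)\beta$, where the polynomials $P_k$, of degree less than $k$, satisfy

$$rP_k(\zeta)=(\zeta-\lambda)\sum_{l<k}\tilde c_k(l)P_l(\zeta)-1.\tag{9}$$

The residual polynomial of the run is

$$\mathcal R(\zeta)=1-(\zeta+2\mu)\sum_{l<T}\hat c_T(l)P_l(\zeta).\tag{10}$$

**Lemma 5.** *The polynomial (10) satisfies*

$$\ln\max_{|\zeta|=\lambda}|\mathcal R(\zeta)|\le W\ln(\Lambda\eta/\delta)+64\lambda T-2.$$

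**Proof.** See Appendix F. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $p\ge p_0$ and $T\ge\sqrt\kappa$. Suppose that $\{1,\dots,T\}$ is partitioned into $W$ split windows and that (8) holds. If the protocol solves (3), then*

$$T\cdot W\cdot\ln(\Lambda\eta/\delta)\ \ge\ \kappa/1600 .$$

**Proof.** The claim is trivial if $T\ge\kappa/453$. Otherwise take $\lambda=\kappa/(320T)^2$, which lies in $(2\mu,1/8]$.

The polynomial (10) has degree less than $T$, and $\mathcal R(-2\mu)=1$. The vector $\mathcal R(A_Y)y^*$ equals $y^*$ minus the $Y$-component of $J\hat c_T$. By Lemma 4, its norm is at most $1/9$. Lemmas 1 and 5 now give

$$W\ln(\Lambda\eta/\delta)\ge0.4\sqrt{\lambda\kappa}-64\lambda T=\frac{\kappa}{800T}-\frac\kappa{1600T}=\frac{\kappa}{1600T}.\qquad∎$$

### C. Optimal Rates on Networks and with Consensus Calls

For a fixed network $\mathcal G$, let $T^*(\mathcal G)$ be the least $T\ge\sqrt\kappa$ for which some protocol satisfying Assumption 2 solves (3). The baseline $\sqrt\kappa$ is the order of the classical single-node complexity [2].

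**Theorem 3.** *Let Assumption 1 hold, with $p\ge p_0$ and $\Lambda\delta\le\eta\le\sqrt{\delta/\Lambda}$. There are absolute constants $c_1,c_2>0$ such that every strongly connected digraph satisfies*

$$c_1\Big(\sqrt\kappa+\min\Big\{\sqrt{\tfrac{\kappa H}b},\tfrac\kappa b\Big\}\Big)\le T^*(\mathcal G)\le c_2\Big(\sqrt\kappa+\min\Big\{\sqrt{\tfrac{\kappa\bar H}b},\tfrac\kappa b\Big\}\Big).$$

*The two sides differ by a factor $O(\sqrt{\log\log n})$. For connected undirected graphs and directed rings,*

$$T^*(\mathcal G)=\Theta\big(\sqrt\kappa+\min\{\sqrt{\kappa D/b},\ \kappa/b\}\big).$$

**Proof.** By the definition of $H$, there are nodes $i,i'$ such that no node reaches both in fewer than $H$ rounds. Consider an interval of at most $H$ steps that ends at $k_1$. The sets

$$S_k=\{j:d(j,i)\le k_1-k\},\qquad S'_k=\{j:d(j,i')\le k_1-k\}$$

show that it is a split window. Since $\ln(\Lambda\eta/\delta)\le2b$, Theorem 2 gives $T\lceil T/H\rceil b\ge\kappa/3200$. If $T\le H$, then $T\ge\kappa/(3200b)$. Otherwise $T^2\ge\kappa H/(6400b)$.

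For the upper bound, run Algorithm 1 with $h=\bar H$ and a leader that attains the radius. Each broadcast adds $\bar H-1$ idle steps, so $T\le2K+1$ suffices. The remaining claims follow from Section II-A. ∎

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $p\ge p_0$, $\Lambda\delta\le\eta\le1/\Lambda$, $T\ge\sqrt\kappa$ and $R<T$. Every protocol that solves (3) with $R$ consensus calls satisfies*

$$T(R+1)\,b\ge\kappa/3200.$$

*Conversely, there is an absolute constant $c_3$ such that, if $T\ge c_3\sqrt\kappa$ and $T(R+1)b\ge c_3\kappa$, then (3) can be solved with at most $R$ equally spaced calls and quantized messages.*

**Proof.** The calls cut the run into at most $R+1$ silent windows, so Theorem 2 gives the first claim.

For the second, take $h=\lceil T/(R+1)\rceil$ in Theorem 1. Then

$$K=O\Big(\sqrt\kappa+\sqrt{\tfrac{\kappa T}{(R+1)b}}\Big)\le T-1$$

when $c_3$ is large enough. The number of broadcasts is at most $K/h<R+1$. Any remaining steps repeat the final query. ∎

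**Remark 1 (Event-triggered calls).** The lower bound of Theorem 4 also holds if the nodes trigger the calls during the run, provided that at most $R$ occur on every admissible run. For silent windows, the adversary needs to know only where the current window started. It therefore suffices to include the call times in the history. This multiplies the number of histories in Appendix D by at most $2^T$.

**Remark 2 (Comparison with earlier methods).** The relation $TR\approx\kappa$ of FedAc [6] arose from the analysis of one recursion. Theorem 4 shows that, under (3a), no deterministic protocol improves it by more than a factor $O(b)$. Theorem 3 shows that messages between neighbors at every step do not remove the obstruction. Algorithm 1 does not replace QANM, which also handles unrelated local costs and gives exact agreement. Our lower bounds, however, apply to any deterministic protocol that meets these stronger requirements under the errors (2).

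**Remark 3 (Scope).** Constraint (3a) applies to the points at which gradients are evaluated, and the oracle returns no function values. The level $\sigma$ may be arbitrarily small, but our proof needs it to be much larger than $\eta$. We make no claim for $\sigma=0$, for randomized protocols, or for $p<p_0$.

## V. Application: Replicated Estimation on Rings and Grids

Consider $n\le\kappa$ controllers that refine a parameter estimate from the same measurement stream, each applying its current estimate. For large $\kappa$, take

$$B=5,\qquad\sigma=\kappa^{-2},\qquad\delta=\Lambda^{-3},\qquad\eta=\Lambda^{-2},\qquad p\ge p_0.$$

Then $b=\ln\Lambda=\Theta(\log\kappa)$, the threshold $p_0$ is polynomial in $\kappa$, and Theorem 3 applies. For $\log^2\kappa\le n\le\kappa/\log\kappa$, the orders of the round counts are as follows.

| Strategy | Directed ring | Undirected square grid |
|---|---|---|
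| Independent Nesterov runs, without (3a) | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Independent gradient descent | $\kappa$ | $\kappa$ |
| Nesterov with a $D$-round consensus call per step | $n\sqrt\kappa$ | $\sqrt{n\kappa}$ |
| **Optimum under (3a)** | $\sqrt{n\kappa/\log\kappa}$ | $n^{1/4}\sqrt{\kappa/\log\kappa}$ |

On a ring with about $\sqrt\kappa$ nodes, both standard ways of keeping agreement take order $\kappa$ rounds. The optimum is $\Theta(\kappa^{3/4}/\sqrt{\log\kappa})$. These are asymptotic worst-case statements, not predictions for small instances.

## VI. Conclusions and Future Directions

Agreement at every iteration limits acceleration even when all nodes share one cost. For deterministic protocols in high dimension, under common and private gradient errors and in the stated tolerance ranges, we determined this limit up to a factor $O(\sqrt{\log\log n})$ on every strongly connected digraph. For undirected graphs and for consensus calls, the bounds match up to constants.

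It remains to decide whether the same laws hold without a common error, and for randomized protocols. It would also be useful to close the gap between $H$ and $\bar H$, and to extend Theorem 3 to the wider tolerance range of Theorem 4.

## Appendix A: Proof of Theorem 1

Suppose first that $\tau<\mu$. Then $\min\{\sqrt{\kappa h/b},\kappa/b\}\ge\kappa/144$, so $K=\lceil4\kappa\rceil$ is within the claimed bound. The map $x\mapsto x-\nabla f(x)$ is a $(1-\mu)$-contraction. Hence the nodes stay within $2\kappa\delta\le\eta$ of one another. After $k$ steps they are within $\sqrt2e^{-k/\kappa}+2\kappa\sigma$ of $x^*$, which proves (3b).

Now let $\mu\le\tau\le\sqrt\mu$. Then $K\le9/\tau\le9\kappa$, and the bound on $K$ follows from the choice of $\tau$.

*Accuracy of the leader.* Drop the node index, write $f^*=f(x^*)$, and let

$$V=f(y)-f^*+\tfrac\mu2\|z-x^*\|^2.$$

Consider an update with the exact gradient $g=\nabla f(x)$. Smoothness gives $f(y^+)\le f(x)-\frac12\|g\|^2$. Using $\tau(z-x)=x-y$, convexity of the squared norm, and $\tau^2\le\mu$, we get

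$$\tfrac\mu2\|z^+-x^*\|^2\le(1-\tau)\Big[\tfrac\mu2\|z-x^*\|^2+\langle g,y-x\rangle\Big]+\tau\Big[\tfrac\mu2\|x-x^*\|^2+\langle g,x^*-x\rangle\Big]+\tfrac12\|g\|^2 .$$

Convexity gives $\langle g,y-x\rangle\le f(y)-f(x)$. Strong convexity bounds the second bracket by $f^*-f(x)$. Adding the inequalities yields $V^+\le(1-\tau)V$.

The function $\sqrt{f-f^*}$ is $2^{-1/2}$-Lipschitz. A gradient error $e$ therefore changes $\sqrt{V^+}$ by at most

$$\|e\|\Big(\tfrac12+\tfrac{\tau^2}{2\mu}\Big)^{1/2}\le2\sigma.$$

Initially $V\le2\mu$. Summing the recursion for $\sqrt V$, as in [1], gives $\sqrt V\le e^{-\tau k/2}\sqrt{2\mu}+4\sigma\kappa$ after $k$ updates. Both $y$ and $z$ are within $\sqrt{2V/\mu}$ of $x^*$, so

$$\|x-x^*\|\le2e^{-\tau k/2}+0.03 .\tag{11}$$

For $k=K$, this is less than $0.07$.

*Agreement.* Let $\bar x,\bar y,\bar z,\bar g$ be the differences between a node's variables and the leader's. Put

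$$\vartheta=\tau^2/\mu,\qquad \bar w=(\mu/\tau)\bar z,\qquad N=\|\bar y\|+\|\bar w-\bar y\|.$$

Note that $\mu\le\tau\le\vartheta\le1$. Since $\bar x-\bar y=(\vartheta\bar w-\tau\bar y)/(1+\tau)$, we have $\|\bar x-\bar y\|\le2\vartheta N$ and $\|\bar x\|\le3N$.

The common error cancels in $\bar g$, and the gradient step is nonexpansive. Hence

$$\|\bar y^+\|\le\|\bar x\|+2\delta\le\|\bar y\|+2\vartheta N+2\delta.$$

Also $\bar w^+=(1-\tau)\bar w+\mu\bar x-\bar g$, so

$$(\bar w^+-\bar y^+)-(\bar w-\bar y)=-\tau\bar w+\mu\bar x-(\bar x-\bar y).$$

The right side has norm at most $6\vartheta N$. Therefore $N^+\le(1+8\vartheta)N+2\delta$.

Each block starts with $N\le3\delta$ and contains at most $\min\{h,K\}$ updates. The choice of $\tau$ ensures $16\vartheta\min\{h,K\}\le b$. Thus

$$\|\bar x\|\le3(3+18\kappa)\,\delta e^{b/2}\le\eta/2,$$

because $e^{b/2}\ge\sqrt\Lambda\ge126\kappa$. This proves (3a). Together with (11), it also proves (3b) and shows that all queries have norm at most $5$. ∎

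## Appendix B: Proof of Lemma 1

Put $m=2\mu$. Let $\omega$ be the harmonic measure, seen from $-m$, of the slit disc $\{|\zeta|<\lambda\}\setminus[0,\lambda)$. See [17] for the facts used here. On this domain, take the square root with positive imaginary part.

The map $\zeta\mapsto t=\sqrt{\zeta/\lambda}$ sends the domain to the upper unit half-disc. There the semicircle has harmonic measure $\frac2\pi\arg\frac{1+t}{1-t}$. Hence the circle $|\zeta|=\lambda$ has mass

$$\omega_0=\tfrac4\pi\arctan\sqrt{m/\lambda}\le\tfrac4\pi\sqrt{m/\lambda},\qquad \omega_0<1.$$

On the slit, define

$$d\nu(a)=\frac{m}{4(a+m)}\,\frac{d\omega(a)}{1-\omega_0}.$$

Let $a_l$ and $\nu_l>0$ be the nodes and weights of the $T$-point Gauss quadrature for $\nu$. It is exact up to degree $2T-1$. Set $y^*(l)=\sqrt{\nu_l}$. Then

$$\|y^*\|^2\le\tfrac14,\qquad\langle\beta,y^*\rangle=\int(a+m)\,d\nu=\tfrac\mu2,\qquad\|\mathcal R(A_Y)y^*\|^2=\int\mathcal R^2d\nu.$$

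Consider the bounded analytic function

$$\psi(\zeta)=\frac{2\mathcal R(\zeta)}{1-\mathrm i\sqrt{\zeta/m}}.$$

It satisfies $\psi(-m)=1$ and $|\psi|\le2|\mathcal R|$. On both sides of the slit, $|\psi(a)|^2=4m\mathcal R(a)^2/(a+m)$. The mean of $|\psi|^2$ on the slit under $\omega/(1-\omega_0)$ is therefore $16\int\mathcal R^2d\nu\le16/81$.

Let $\Gamma=\max_{|\zeta|=\lambda}|\mathcal R(\zeta)|$. Subharmonicity of $\ln|\psi|$ and Jensen's inequality give

$$0\le(1-\omega_0)\ln\tfrac49+\omega_0\ln(2\Gamma).$$

Hence

$$\ln\Gamma\ge\omega_0^{-1}\ln\tfrac94-\ln\tfrac92\ge0.6\sqrt{\lambda/m}-2\ge0.4\sqrt{\lambda\kappa}-2.\qquad∎$$

## Appendix C: Proof of Lemma 2

Let $g_l=\nabla\Phi_l(\xi_l)+\mu\xi_l$. We show that the pairs $(\xi_l-\frac43g_l,\,g_l)$ are cyclically monotone. By [12, Theorem 24.8], they then lie in the subdifferential of a closed proper convex function. Its Moreau envelope with parameter $4/3$ is the required $\Psi$.

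It suffices to consider a simple cycle, relabeled as $1,\dots,N'$ with $N'\le N$. Write $\mathrm d$ for the cyclic forward difference. We must show that

$$\Sigma:=\sum_l\langle g_l,\mathrm d\xi_l\rangle+\tfrac23\sum_l\|\mathrm dg_l\|^2\le0 .$$

Let $g'_l=\nabla\Phi_1(\xi_l)+\mu\xi_l$. These are gradients of a single $\mu$-strongly convex, $\frac38$-smooth function. Thus $\sum\langle g'_l,\mathrm d\xi_l\rangle$ is at most $-\frac\mu2\sum\|\mathrm d\xi_l\|^2$, and it is also at most $-\frac43\sum\|\mathrm dg'_l\|^2$. Averaging the two bounds gives

$$\sum_l\langle g'_l,\mathrm d\xi_l\rangle+\tfrac23\sum_l\|\mathrm dg'_l\|^2\le-\tfrac\mu4\sum_l\|\mathrm d\xi_l\|^2 .$$

Let $\ell=\sum\|\mathrm d\xi_l\|$. By hypothesis, $\|g_l-g'_l\|\le\alpha\ell$. Replacing $g'$ by $g$ increases the left side by at most

$$\alpha\ell^2+\tfrac23\big(2\cdot\tfrac38\ell\cdot2\alpha\ell+4N\alpha^2\ell^2\big)\le3\alpha\ell^2\le3\alpha N\sum_l\|\mathrm d\xi_l\|^2 .$$

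Since $3\alpha N\le\mu/4$, we obtain $\Sigma\le0$. ∎

## Appendix D: Proof of Lemma 3

Draw $U$ uniformly among linear isometries. Fix any history, whether or not it can occur, and feed the protocol the replies (7) computed from that history.

All vectors $\gamma_j^{[l]}$ with $l<k$ lie in $\mathcal K_k$. Now let $i\in S_k$. A reply from a step $l\in\{k_0,\dots,k-1\}$ can have reached $i$ only if it was given to a node $j\in S_l$. For such $j$, the vector $\gamma_j^{[l]}$ lies in $\mathcal K_k^S$, by (6) and the identity

$$v_s+u_s=(J+\Theta_I)(\lambda\tilde c_s+r\mathbf c_s),\qquad s\in I.$$

The same reasoning applies to $S'_k$ and $\mathcal K^{S'}_k$.

Let $\mathcal K$ be the subspace relevant to $(i,k)$. It is fixed by the history. By induction over the replies that reach $i$, the query $x=x_i^{[k]}$ is a Borel function of $U|_{\mathcal K}$.

Given $U|_{\mathcal K}$, the image $Uw$ of a unit vector $w\perp\mathcal K$ is uniform on the unit sphere of a space of dimension at least $p-3T$. The spherical cap bound [18, Lemma 2.2] gives

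$$\Pr\Big[|\langle Uw,x\rangle|>\frac{\varepsilon}{\sqrt{3T}}\Big]\le2\exp\Big(-\frac{(p-3T)\varepsilon^2}{6TB^2}\Big).$$

Take a union bound over an orthonormal basis of $\mathcal K^\perp$ in $\mathcal X$, the $nT$ pairs $(i,k)$, and the histories. There are at most $(3B\sqrt{3T}/\varepsilon)^{3nT^2}$ histories. For $p\ge p_0$ and $T\le\kappa$, the total probability is less than $1$.

Hence some $U$ satisfies $\operatorname{dist}(U^\top x_i^{[k]},\mathcal K)\le\varepsilon$ for all $i$, $k$ and all histories. This includes the history that the adversary actually generates with this $U$. Rounding adds at most $\varepsilon$. ∎

## Appendix E: Proof of Lemma 4

Put $\alpha=2\eta T^2/\rho=144\eta T^3B/\sigma^2$. From $\delta\le\eta\le1/\Lambda$ and $T\le\kappa$ we obtain

$$2\eta\le\rho\le\frac r2,\qquad \alpha\le\frac{\mu}{12(nT+2)},\qquad 2T\eta\sqrt{2T}\le10^{-3}\min\{\mu,r\},\qquad \frac{4\varepsilon\sqrt TB}r\le10^{-3}.\tag{12}$$

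In the first case of (8), we also have $2\eta\alpha\le\delta/10$.

We prove by induction on $k$ that the replies of steps $1,\dots,k$ are admissible for some cost, and that

$$\theta_l\le\eta/r\le1,\qquad\|u_l\|\le2\eta,\qquad\|w_l\|\le B/r\qquad(l\le k).\tag{13}$$

The case $k=0$ is vacuous, so assume the claim for $k-1$. An admissible prefix can be continued with exact gradients. Since the protocol solves (3), the queries of step $k$ satisfy (3a). Thus

$$\|\xi_i^{[k]}-\xi_j^{[k]}\|\le\eta+2\varepsilon\quad\text{for all }i,j.$$

**Step 1: location of the queries.** Let $\xi_i^{[k]}=(y,c,z)$. On vectors supported below $k$, (13) gives $\|J\|\le\sqrt TB/r$ and $\|\Theta_I\|\le1$.

Every element of $\mathcal K_k$ has the form $Jc'+z'$, with $c'$ and $z'$ supported below $k$. In $\mathcal K_k^S$ it also satisfies $z'_I=\Theta_Ic'$, and in $\mathcal K_k^{S'}$ it satisfies $z'_I=0$. Lemma 3 therefore yields

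$$\|c-c_{<k}\|\le2\varepsilon,\qquad\|z-z_{<k}\|\le2\varepsilon,\qquad\|(y,c)-Jc_{<k}\|\le4\varepsilon\sqrt TB/r,\tag{14}$$

$$\|z_I-\Theta_Ic_{<k}\|\le4\varepsilon\ \ \text{if }i\in S_k,\qquad\|z_I\|\le2\varepsilon\ \ \text{if }i\in S'_k.\tag{15}$$

In particular, $\|c-\hat c_k\|\le\eta+4\varepsilon\le2\eta\le\rho$. So $\varphi_k(c)=1$ for every node.

**Step 2: proof of (13).** Compare the reference node with a node of $S'_k$. By (15),

$$E_k\le\|\Theta_I\hat c_k\|\le\eta+8\varepsilon\le2\eta.$$

By (4), $r\theta_k\le\eta$ and $\|u_k\|\le\lambda E_k+r\theta_k\le2\eta$.

Let $(y,c,z)$ be the point of the reference node. If $s\le k$ and $\varphi_s(\hat c_k)>0$, then $\|\tilde c_s-\hat c_k\|_\infty\le4\rho$. With (14), this gives

$$\|J\tilde c_s-(y,c)\|\le(4\rho\sqrt T+4\varepsilon)\sqrt TB/r\le r.\tag{16}$$

Taking $s=k$ shows that $\|J\tilde c_k\|\le B+r$. Since $\|A-\lambda\mathbb I\|\le1/8$ and $\|\beta\|\le1/8$, equation (5) gives $\|w_k\|\le B/r$.

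**Step 3: the tilts are consistent with convexity.** Let $i\in S_k$ have the point $(y,c,z)$. Let $s\in I$ satisfy $s\le k$ and $\chi_s(c)>0$. We claim that

$$\|\Pi_s(z)-u_s\|\le\delta/5+\varepsilon.\tag{17}$$

Note that $\|u_s\|^2=\lambda^2E_s^2+(r\theta_s)^2$. If $r\theta_s=\delta/10$, then $\lambda E_s^2\le16(\delta/10)^2$. Hence $\|u_s\|\le\delta/5$, and (17) follows because $\Pi_s(z)\in[0,u_s]$.

Otherwise $(r\theta_s)^2=\lambda E_s^2/16$. We have $\|c-\hat c_s\|_\infty<2\rho$. By the definition of $\tilde c_s$, this implies

$$\tilde c_s(l)\,c(l)\ge\tilde c_s(l)^2\quad(l<s),\qquad|c(s)|\le2\rho\le r.$$

Therefore

$$\langle u_s,\Theta_Ic_{<k}\rangle\ge\lambda E_s^2-(r\theta_s)^2=\tfrac{15}{16}\lambda E_s^2\ge4\|u_s\|^2,$$

where the last step uses $\lambda\le1/8$. So $\Pi_s(\Theta_Ic_{<k})=u_s$. Since $\Pi_s$ is $\frac14$-Lipschitz, (15) gives (17).

The conclusions of Steps 1–3 were established for the earlier steps in the same way, and they remain valid.

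**Step 4: construction of one cost.** For each of the $2T$ coordinates of $Y\oplus C$ and each step $l\le k$, mark the interval spanned by that coordinate of the points $\xi_i^{[l]}$, $i\le n$. Each interval has length at most $2\eta$.

Define $M:Y\oplus C\to Y\oplus C$ coordinatewise, by sending $t$ to the signed length of the unmarked part of the segment from $0$ to $t$. Each coordinate map is nondecreasing, $1$-Lipschitz, and within $2T\eta$ of the identity.

Consequently, $Q=AM-\beta$ is the gradient of a separable convex $\lambda$-smooth function. It takes the same value at the points of all nodes in a given step. By (12), it is everywhere within $r$ of the map $(y,c)\mapsto A(y,c)-\beta$.

Define the vector field

$$F(y,c,z)=Q(y,c)+\sum_{s\le k}\chi_s(c)\Pi_s(z).$$

Solving one monotone scalar equation per coordinate gives a point $\xi^\circ=(y^\circ,0,0)$ with $2\mu\xi^\circ+F(\xi^\circ)=0$. These equations give $\|y^\circ-y^*\|_\infty\le2T\eta$, so $\|y^\circ-y^*\|\le10^{-3}\mu$.

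We apply Lemma 2 to the points $0$, $\xi^\circ$ and $\xi_i^{[l]}$ for $i\le n$, $l\le k$. To a point with $C$-component $c'$, attach the function whose gradient is

$$(y,c,z)\mapsto Q(y,c)+\sum_{s\le k}\chi_s(c')\Pi_s(z).$$

This function is convex and $\frac14$-smooth, because the weights of each window sum to at most $1$ and different windows use orthogonal coordinates of $Z$. Each $\chi_s$ is $(T/\rho)$-Lipschitz, and $\|\Pi_s\|\le2\eta$. So the hypothesis of Lemma 2 holds with the $\alpha$ of (12).

With the resulting $\Psi$, set

$$f(x)=\mu\|x\|^2-\tfrac\mu2\|U^\top x\|^2+\Psi(U^\top x).$$

This function is $\mu$-strongly convex and $1$-smooth. Its minimizer is $x^*=U\xi^\circ$, and $\nabla f(0)=-U\beta$. By convexity,

$$f(0)-f(x^*)\le\langle\beta,y^\circ\rangle\le\mu.$$

Thus $f$ satisfies Assumption 1. Since $\nabla\Psi-\mu\,\mathrm{id}$ is $1$-Lipschitz, we also have

$$\big\|\nabla f(x_i^{[l]})-2\mu x_i^{[l]}-UF(\xi_i^{[l]})\big\|\le\varepsilon\qquad(l\le k).\tag{18}$$

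**Step 5: the errors are admissible.** Fix a step $l\le k$ and a node $i$, with $\xi_i^{[l]}=(y,c,z)$. We examine $\gamma_i^{[l]}-F(\xi_i^{[l]})$.

Its component in $Y\oplus C$ does not depend on $i$, so we may evaluate it at the reference node. By (5) and (16), each $v_s$ with positive weight in (6) is within $2r$ of $A(y,c)-\beta$. These weights sum to $1$. The component therefore has norm at most $3r=\sigma$. Its image under $U$ is the common error $e^{[l]}$.

For the component in $Z$, we group the terms of $F$ by window.

- Terms from earlier windows agree exactly with (6).
- Terms from later windows have total norm at most $\varepsilon$. This follows from (14), the orthogonality of the windows, and $\|\Pi_s(z)\|\le\|z_{I'}\|/4$ for $s$ in a window $I'$.
- Terms with $s>l$ in the window of $l$ vanish, because $\varphi_l(c)=1$.

It remains to treat the terms with $s\le l$ in the window of $l$.

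- If $i\notin S_l\cup S'_l$, they agree exactly with (6).
- If $i\in S'_l$, their sum has norm at most $\varepsilon$, by (15).
- If $i\in S_l$, then by (17) they differ from the last sum in (6) by at most $\delta/5+\varepsilon+\alpha\|c-\hat c_l\|$.

In the first case of (8), $\alpha\|c-\hat c_l\|\le2\eta\alpha\le\delta/10$. In the second case, a node of $S_l$ is the reference node, so $\alpha\|c-\hat c_l\|\le2\varepsilon\alpha\le\delta/10$.

Together with (18), the private error is at most $3\delta/10+3\varepsilon<\delta$. This completes the induction.

**Step 6: accuracy.** The whole run is admissible, so (3b) holds for the cost built at $k=T$. For the reference node of the last window, this gives $\|U^\top x_i^{[T]}-\xi^\circ\|\le1/10$. By (12) and (14), the $Y$-component of $J\hat c_T$ is within

$$1/10+\varepsilon+2\cdot10^{-3}<1/9$$

of $y^*$. ∎

## Appendix F: Proof of Lemma 5

Fix $\zeta$ with $|\zeta|=\lambda$, and abbreviate $P_l=P_l(\zeta)$. For a window $I=\{k_0,\dots,k_1\}$, put

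$$X^2=1+\sum_{l<k_0}|P_l|^2,\qquad N_k^2=\sum_{l=k_0}^k\frac{|P_l|^2}{\theta_l^2},\qquad N_{k_0-1}=0.$$

Let $k\in I$. Split the sum in (9) at $k_0$ and apply the Cauchy–Schwarz inequality to each part. Since $\|\tilde c_k\|\le B$ and $|\zeta-\lambda|\le2\lambda$,

$$r|P_k|\le1+2\lambda BX+2\lambda E_kN_{k-1}\le BX+2\lambda E_kN_{k-1}.$$

Divide by $r\theta_k$ and use both lower bounds contained in (4). This gives

$$|P_k|/\theta_k\le10BX/\delta+8\sqrt\lambda\,N_{k-1}.$$

Hence

$$N_k^2\le(1+128\lambda)N_{k-1}^2+200B^2X^2/\delta^2,$$

and so $N_{k_1}^2\le200\,TB^2X^2\delta^{-2}e^{128\lambda|I|}$.

By Lemma 4, $\theta_l\le3\eta/\sigma$. Therefore

$$\Big(1+\sum_{l\le k_1}|P_l|^2\Big)^{1/2}\le\frac{43\sqrt TB\eta}{\sigma\delta}\,e^{64\lambda|I|}\,X .$$

The first window has $X=1$. Multiplying over the $W$ windows and using (10), we obtain

$$|\mathcal R(\zeta)|\le B\Big(1+\sum_{l\le T}|P_l|^2\Big)^{1/2}\le B\Big(\frac{43\sqrt TB\eta}{\sigma\delta}\Big)^We^{64\lambda T}\le e^{-2}\Big(\frac{\Lambda\eta}\delta\Big)^We^{64\lambda T}.$$

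The last step uses $43e^2\sqrt TB^2/\sigma\le\Lambda$. ∎
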